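# Iterated-logarithm lower bounds for the minimax game behind robust sigma point Kalman filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust sigma point Kalman filter approximates a sequential minimax game over Kullback–Leibler balls. We compare the two as the noise level $\sigma$ tends to zero. For every positive tolerance and every $k\ge1$, we construct a smooth, stable and observable model of dimension $k+3$ on which the filter reports an error variance $O(\sigma^2)$, while the value of the game returns periodically to the order $1/\log\cdots\log(1/\sigma)$, with $k$ logarithms. For bounded Lipschitz dynamics and a linear sensor, the expected value cannot deteriorate faster than it does in this family. In a three-dimensional model with a nonlinear sensor, every estimator affine in the current measurement exceeds the minimax error by a factor $\Omega(\sigma^{-2}/\log(1/\sigma))$ at every time $t\ge2$. We also give a model on which the Markov chain Monte Carlo (MCMC) simulator accompanying the filter needs $e^{\Omega(1/\sigma^2)}$ proposals.

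## 1 Introduction

In minimax filtering, nature selects at each time the worst density in a Kullback–Leibler (KL) ball, and the resulting posterior determines the center of the next ball. When the center is Gaussian, so is the least favorable density, and the minimax estimator is affine [2], [5]. For linear models the game is therefore solved by a Kalman filter with an enlarged covariance [3], [4].

For nonlinear models, Yi and Zorzi [1] replace the center by its sigma point Gaussian approximation and solve the modified game. They argue by induction that the approximation remains valid over the whole horizon, and they regard their filter as an approximate solution of the original game. They also propose an MCMC scheme for generating adversarial data. The natural improvements would be an error bound for the filter and a convergence rate for the simulator. Small noise is the natural regime for such bounds, since it is where Gaussian filters are classically justified [7].

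In this paper we show that neither improvement holds in general. We solve the original game asymptotically on a family of nonlinear delay lines, with a gain chosen according to the tolerance $c$ and the dimension. Let $L_1=\log(1/\sigma^2)$ and $L_{k+1}=\log L_k$. In dimension $n$, the values of the game at times $t=1,2,\ldots$ have the orders

$$\sigma^2,\quad \frac1{L_1},\quad \frac1{L_2},\quad\ldots,\quad\frac1{L_{n-3}},\quad \sigma^2,\quad\frac1{L_1},\quad\ldots$$

These are lower bounds for all estimators, whereas the filter reports $O(\sigma^2)$ throughout. If the sensor is asymmetric, then whenever the value returns to the order $\sigma^2$, the best affine estimator has error of order $1/L_{n-2}$. No choice of sigma points, gain or covariance inflation removes this gap.

We then show that one logarithm per step is the worst possible loss for bounded Lipschitz dynamics. An unobserved scalar relay sustains this loss for every $c>0$, and its state is lost after $\log^*(1/\sigma)+O(1)$ steps. Finally, we prove an exponential lower bound for the simulator.

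Two lines of earlier work are close to ours. First, KL balls are known to inflate rare events [11], [12]: an event of probability $p\to0$ can be raised to about $c/\log(1/p)$ [13, Section 4.1]. This fact underlies our Proposition 3. It does not by itself give our results, because in a linear model nature has the same option and never takes it. We show that a nonlinearity can force nature's *unique* optimal strategy to create a distant mode and then to amplify it. Second, small-noise limits of risk-sensitive problems lead to deterministic games [8], [9]; see [10] for the link with KL robustness. There the risk sensitivity parameter is prescribed. Here it is determined by the tolerance, and its order drops from $\sigma^{-2}$ to $L_1,L_2,\ldots$ The recent certificate in [6] concerns a different, Wasserstein, ambiguity set and assumes a fourth-moment bound. We know of no earlier bound of the above kind for the sequential KL game.

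Section 2 formulates the game. Section 3 proves the lower bounds, and Section 4 shows their tightness. Section 5 treats the simulator, and Section 6 concludes.

*Notation.* $x^{(i)}$ is the $i$-th coordinate of $x$, and $\mathcal D$ is the KL divergence. Limits refer to $\sigma\to0$ with all other parameters fixed. For positive quantities, $a\asymp b$ means that $a/b$ is bounded away from zero and infinity, and $a\sim b$ means $a/b\to1$. We use the sub-Gaussian norm $\|u\|_*=\inf\{r>0:\mathbb E\,e^{u^2/r^2}\le2\}$ [14, Section 2.5]. A standard Gaussian has norm at most $2$.

## 2 Problem Formulation

Consider the nominal model

$$x_{t+1}=f(x_t)+\sigma w_t,\qquad y_t=h(x_t)+\sigma v_t,\qquad x_0\sim\mathcal N(\bar x_0,\sigma^2I_n),\tag{1}$$

where $w_t,v_t$ are standard white Gaussian noises, independent of each other and of $x_0$. Let $\psi(y|x)=\mathcal N(h(x),\sigma^2I)$, and fix a tolerance $c>0$. Given the prior $\pi_t$ of $x_t$, the ambiguity set is

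$$\mathcal B_t=\{\tilde p:\ \mathcal D(\tilde p,\bar p_t)\le c\},\qquad \bar p_t(x,y)=\pi_t(x)\psi(y|x).$$

Define

$$R_t(g)=\sup_{\tilde p\in\mathcal B_t}\mathbb E_{\tilde p}\|x-g(y)\|^2,\qquad V_t=\inf_gR_t(g),\qquad V_t^a=\inf_{g\text{ affine}}R_t(g).\tag{2}$$

The estimators may depend arbitrarily on past data. If (2) has a saddle point $(\tilde p_t,g_t)$, then $\pi_{t+1}$ is the law of $f(x)+\sigma w$ with $x\sim\tilde p_t(\cdot|y_t)$. Up to a factor $1/2$ in the cost, this is the game of [1, Section 3] before approximation.

Let
$$\gamma(u)=\tfrac12\Big(\log(1-u)+\frac u{1-u}\Big),\qquad 0\le u<1,$$
which is the divergence of $\mathcal N(0,1/(1-u))$ from $\mathcal N(0,1)$. Define $\rho>1$ by $\gamma(1-1/\rho)=c$.

The filter of [1] performs the usual sigma point update, which is affine in $y_t$ and gives $\hat x_{t|t}$ and $P_{t|t}\le P_t$. It then sets

$$\tilde P_{t|t}=(P_{t|t}^{-1}-\tau_tI)^{-1}\le\rho P_{t|t},\tag{3}$$

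where $\tau_t$ makes the sum of $\gamma$ over the eigenvalues of $\tau_tP_{t|t}$ equal to $c$. Its approximation of $V_t$ is $\operatorname{tr}\tilde P_{t|t}$.

To solve the exact game, we drop the time index and set

$$F(\tau,a,y)=\int e^{\tau\|x-a\|^2/2}\,\bar p(x,y)\,dx,\qquad \Lambda(\tau)=\log\int\inf_aF(\tau,a,y)\,dy\ \ge0 .$$

The following verification result makes the Lagrangian argument of [2], [3] precise for a non-Gaussian center.

**Proposition 1.** *Let $\Lambda$ be finite on $(0,\bar\tau)$. On this interval $\Lambda$ is convex and $C^1$, the minimizer $a=g_\tau(y)$ is unique, and the density*
$$\tilde p_\tau=e^{\tau\|x-g_\tau(y)\|^2/2-\Lambda(\tau)}\,\bar p$$
*has conditional mean $g_\tau$, mean squared error $2\Lambda'(\tau)$ and divergence $H(\tau):=\tau\Lambda'(\tau)-\Lambda(\tau)$. Moreover $H(0+)=0$, and*

$$H(\tau_1)\le\frac{\tau_1\Lambda(\tau_2)-\tau_2\Lambda(\tau_1)}{\tau_2-\tau_1}\le H(\tau_2)\qquad(\tau_1<\tau_2).\tag{4}$$

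*If $H(\tau)=c$, then $(\tilde p_\tau,g_\tau)$ is the unique saddle point, and*

$$V=2\Lambda'(\tau)=\frac{2(c+\Lambda(\tau))}{\tau}=\min_{0<\tau'<\bar\tau}\frac{2(c+\Lambda(\tau'))}{\tau'}.\tag{5}$$

We call this $\tau$ the *multiplier*.

**Proof.** For almost every $y$, $F$ is finite for all $a$ and all $\tau<\bar\tau$, because a change of $a$ is absorbed by a slight increase of $\tau$. It is strictly convex and coercive in $a$. Its first-order condition says that $g_\tau$ is the conditional mean under $\tilde p_\tau$.

The map $(\tau,u)\mapsto\tau\|x-u/\tau\|^2$ is jointly convex. By Hölder's inequality and partial minimization, $\inf_aF$ is log-convex in $\tau$, and hence so is its integral.

At each $\tau$, the convex function $\inf_aF(\cdot,a,y)$ is touched from above by the smooth function $F(\cdot,g_\tau(y),y)$. It is therefore differentiable, with the same derivative. Its difference quotients are monotone, so we may differentiate under the integral. This gives the mean squared error, and then the divergence. Convexity yields the continuity of $\Lambda'$ and (4). Also $0\le H\le\tau\Lambda'$, so $H(0+)=0$.

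The Gibbs variational inequality reads

$$\tfrac\tau2\,\mathbb E_{\tilde p}\|x-g(y)\|^2\le\mathcal D(\tilde p,\bar p)+\log\mathbb E_{\bar p}\,e^{\tau\|x-g(y)\|^2/2}.\tag{6}$$

When its right side is finite, equality holds only for the exponentially tilted density. Thus $R(g_\tau)\le2(c+\Lambda(\tau))/\tau$ for every $\tau$. If $H(\tau)=c$, this bound is attained by $\tilde p_\tau$ alone, and $g_\tau$ is the only best reply to $\tilde p_\tau$. Saddle points of a zero-sum game are interchangeable, so uniqueness follows. ∎

## 3 Lower bounds on the minimax error

### A. A nonlinear delay line

Let $\phi:\mathbb R\to\mathbb R$ be odd, nondecreasing, Lipschitz and differentiable at $0$, with $b:=\phi'(0)<1$. Assume that

$$\phi(1)=1,\qquad \phi(u)<u\ \ (0<u\ne1),\qquad \limsup_{u\to\infty}\frac{\phi(u)}u<1,\qquad\gamma(b^2)<c.\tag{7}$$

Let $\eta:\mathbb R\to\mathbb R$ satisfy $\eta(0)=0$ and have difference quotients in $[1/2,2]$. For $n\ge3$ and a gain $G\geq1$, take $\bar x_0=0$ and

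$$f(x)=\big(\phi(x^{(2)}),\ldots,\phi(x^{(n-2)}),\ \phi(x^{(n-1)}/G),\ G\phi(x^{(n)}),\ 0\big),\qquad h(x)=\eta(x^{(1)}).\tag{8}$$

For $n=3$ only the last three entries of $f$ are present. An analytic example is
$$\phi(u)=bu+(1-b)\frac{3\sqrt3\,u^3}{(1+2u^2)^{3/2}},$$
with either $\eta(u)=u$ or $\eta(u)=u+\frac12(\sqrt{1+u^2}-1)$.

Without noise, every state reaches the origin in $n$ steps. In the example, $b=0$ makes $f$ bounded, while $b>0$ makes the noiseless map $x_0\mapsto(y_0,\ldots,y_{n-1})$ bi-Lipschitz. For the tolerance $c=0.03$ used in [1], the slope $b=1/2$ is admissible.

Set $A_{n-2}=4\sqrt{2\rho}+2$, $A_{i-1}=\sqrt2A_i+2$ and $A=A_1$. We fix $G$ such that

$$G\ge A,\qquad \gamma\Big(\frac{1+b^2G^2}{1+G^2}\Big)+\frac{nA^2}{G^2}<c.\tag{9}$$

By (7), every sufficiently large $G$ qualifies.

Call the coordinates $2,\ldots,n$ *hidden*. Suppose that the prior has independent coordinates and that the hidden ones are symmetric. Then $F$ factorizes, so $\Lambda=\sum_i\Lambda_i$ and $H=\sum_iH_i$, with nonnegative terms. The optimal estimate of a hidden coordinate is $0$. Its least favorable posterior is its prior tilted by $e^{\tau u^2/2}$, whatever $y$ is. Since $f$ ignores $x^{(1)}$, the next prior has the same structure and does not depend on the data. All priors in this section have this structure.

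We use two facts about the sub-Gaussian norm.

**(S1)** If $\|u\|_*\le r$ and $r^2\tau\le1$, the law tilted by $e^{\tau u^2/2}$ has norm at most $\sqrt2r$. Indeed, the normalizing constant is at least $1$.

**(S2)** If coordinate $i$ has an estimator whose error has norm at most $r$, then
$$\Lambda_i\le r^2\tau/2,\qquad\Lambda_i'\le r^2,\qquad H_i\le r^2\tau\qquad\text{for }r^2\tau\le1.$$
Jensen's inequality gives the first bound for $r^2\tau\le2$. The others follow from $\Lambda_i'(\tau)\le\Lambda_i(2\tau)/\tau$.

Using the estimator $\eta^{-1}(y)$, we can apply (S2) to the first coordinate with $r=4\sigma$, whatever its prior is.

**Definition 1.** A prior is *regular* if:

- **(R1)** $x^{(n)}\sim\mathcal N(0,\sigma^2)$, and $x^{(n-1)}$ has the law of $G\phi(z)+\sigma w$, where $z\sim\mathcal N(0,s\sigma^2)$ and $w\sim\mathcal N(0,1)$ are independent and $s\in[1,\rho]$;
- **(R2)** $\|x^{(i)}\|_*\le A_i\sigma$ for $2\le i\le n-2$.

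Suppose that (R1) holds and that the game has multiplier $\tau=\theta/\sigma^2$. The conditions propagate to the next prior as follows.

- **(P1)** Condition (R1) holds again, since $H_n=\gamma(\theta)\le c$ gives $1/(1-\theta)\le\rho$.
- **(P2)** If $A^2\theta\le1$, the bound (R2) at index $i$ gives the bound at index $i-1$. This follows from (S1) and $|\phi(u)|\le|u|$.
- **(P3)** If $16\rho G^2\theta\le1$, the bound (R2) holds at index $n-2$. This follows in the same way from $\|x^{(n-1)}\|_*\le4\sqrt\rho\,G\sigma$.

### B. Creation of a spurious mode

The next definition describes a law concentrated at the origin, apart from a mode of mass $p$ near $\pm d$.

**Definition 2.** Let $d>0$. Along a sequence $\sigma\to0$, a real random variable is of *type $(p,d)$* if its law is $(1-p)\mu^0+p\mu^1$, where $\mu^0,\mu^1$ are symmetric probability laws such that, for all $K,\varepsilon>0$,

$$\int e^{KL_1u^2}d\mu^0\to1,\qquad\int_{||u|-d|>\varepsilon}e^{KL_1u^2}d\mu^1\to0.\tag{10}$$

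Here $p,\mu^0,\mu^1$ depend on $\sigma$, and $d$ does not. Two operations preserve this form.

**(T1)** Tilting by $e^{\tau u^2/2}$ with $0<\tau=O(L_1)$ gives type $(\tilde p,d)$ for some $\tilde p$. Indeed, each component has normalizing constant at least $1$, and the tilt only increases $K$ in (10).

**(T2)** Let $d\ge1$ and $\alpha_\sigma\to\alpha>0$, and let $\xi$ be an independent centered Gaussian of variance $O(\sigma^2)$. Then $u'=\alpha_\sigma\phi(u)+\xi$ is of type $(p,\alpha\phi(d))$.

To prove (T2), note that $u'^2\le2\alpha_\sigma^2u^2+2\xi^2$ and $\sigma^2L_1\to0$. This gives the first limit in (10). For the second, the event $||u'|-\alpha\phi(d)|>\varepsilon$ requires either $||u|-d|>\varepsilon'$, for a suitable $\varepsilon'>0$, or else $|u|\le d+\varepsilon'$ and $|\xi|>\varepsilon/2$. The first case contributes $o(1)$ by (10). The second contributes $e^{O(L_1)-\Omega(1/\sigma^2)}$.

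We now show that the multiplier saturates before nature has spent its budget near the origin. The rest of the budget goes into a distant mode.

**Proposition 2.** *Take regular priors along a sequence $\sigma\to0$, with $s\to\bar s$. For small $\sigma$ the game has a unique saddle point, its multiplier satisfies*
$$\sigma^2\tau\to\theta^*:=\frac1{1+\bar sG^2},$$
*and $V=O(\sigma^2)$. Under the least favorable density, $x^{(n-1)}/G$ is of type $(p,d)$ with $p\asymp\sigma^2$ and $d=1+1/(\bar sG^2)$.*

**Proof.** Put $\theta=\sigma^2\tau<1$ and $\beta=\theta G^2/(1-\theta)$, so that $\theta=\theta^*$ corresponds to $\beta\bar s=1$. Integration over $w$ gives

$$e^{\Lambda_{n-1}(\tau)}=\frac{\int\nu(z)\,dz}{\sqrt{1-\theta}},\qquad\nu(z)=\frac1{\sqrt{2\pi s\sigma^2}}\exp\Big(-\frac{z^2/s-\beta\phi(z)^2}{2\sigma^2}\Big).\tag{11}$$

Note that $\int\nu\ge1$. Under the tilted law, $z$ has density proportional to $\nu$, and

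$$x^{(n-1)}=\frac{G\phi(z)}{1-\theta}+\frac{\sigma w'}{\sqrt{1-\theta}},\tag{12}$$

where $w'$ is an independent standard Gaussian.

Choose $\varepsilon_0\in(0,1/2)$ such that $|\phi|\ge1/2$ on $\mathcal S=\{z:||z|-1|\le\varepsilon_0\}$. Let $p$ be the tilted probability of $z\in\mathcal S$. By (7), for each $\varepsilon>0$ the supremum of $\phi(z)^2/z^2$ over $||z|-1|>\varepsilon$ is less than $1$. Hence, if $\theta\to\bar\theta\in(0,\theta^*]$, there is $a_\varepsilon>0$ such that, for small $\sigma$,

$$\nu(z)\le\sigma^{-1}e^{-a_\varepsilon z^2/\sigma^2}\qquad\text{when }||z|-1|>\varepsilon.\tag{13}$$

We claim that

$$\theta\to\bar\theta\in(0,\theta^*]\ \text{ and }\ p=o(\sigma^2)\quad\Longrightarrow\quad\Lambda=O(1)\ \text{ and }\ \limsup H<c.\tag{14}$$

Substitute $z=\sigma\zeta$. By (13) and dominated convergence, the integrals of $\nu$ and of $\sigma^{-2}\phi^2\nu$ over $\mathcal S^c$ converge to the corresponding integrals over $\mathbb R$ for the linear function $bz$. Since $p=o(\sigma^2)$, the set $\mathcal S$ contributes $o(1)$ to both. By (11) and (12), $\Lambda_{n-1}$ and $H_{n-1}$ therefore converge to their values for a Gaussian prior of variance $(1+b^2\bar sG^2)\sigma^2$. In particular,
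$$H_{n-1}\to\gamma\big(\bar\theta(1+b^2\bar sG^2)\big)\le\gamma\Big(\frac{1+b^2G^2}{1+G^2}\Big).$$
Since $\theta^*<G^{-2}\le A^{-2}$, fact (S2) applies to the other coordinates with $r=A\sigma$. They add at most $nA^2/G^2$ to $H$ and to $\Lambda$. Now (9) proves (14).

For fixed $\theta<\theta^*$, a bound of the form (13) holds for all $z$. Then $p$ is exponentially small, and (14) applies.

For fixed $\theta$ slightly above $\theta^*$, $\Lambda$ is finite by (S2) and the condition at infinity in (7). However, $\beta\bar s>1$, so $\nu\ge e^{\Omega(1/\sigma^2)}$ on a fixed neighborhood of $1$. Thus $\Lambda\to\infty$, and $H\to\infty$ by (4). Proposition 1 now gives a unique saddle point, with $\theta\to\theta^*$.

At the saddle point $H=c$. Applying (14) to subsequences, we obtain $\liminf p/\sigma^2>0$. Taking $\tau'=\theta^*/(2\sigma^2)$ in (5) gives $V=O(\sigma^2)$. By (12), $V\ge p/4$. Hence $p\asymp\sigma^2$.

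Finally, split the law of $z$ by conditioning on $\mathcal S^c$ and on $\mathcal S$. The first component satisfies (10) by (13). The second has bounded support, and by (13) it gives mass at most $e^{-\Omega(1/\sigma^2)}/p$ to $||z|-1|>\varepsilon$. So $z$ is of type $(p,1)$. Applying (T2) to (12) gives the last assertion, with $d=1/(1-\theta^*)$. ∎

### C. Amplification

Once the mode exists, nature spends asymptotically its whole budget on it.

**Proposition 3.** *Suppose that one hidden coordinate $u$ of the prior is of type $(p,d)$, where $\lambda:=\log(1/p)\to\infty$ and $\lambda=O(L_1)$. Suppose that the other hidden coordinates have norm $O(\sigma)$. For small $\sigma$ the game has a unique saddle point, and*
$$\tau\sim2\lambda/d^2,\qquad V\sim cd^2/\lambda.$$
*Under the least favorable density, $u$ is of type $(\tilde p,d)$ with $\tilde p\sim c/\lambda$.*

**Proof.** Let $\tau=2\alpha\lambda/d^2$ with $\alpha>0$ fixed. By (S2), the other coordinates contribute $O(\sigma^2L_1)$ to $\Lambda$. By (10),
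$$\int e^{\tau u^2/2}d\mu^0\to1,\qquad\int e^{\tau u^2/2}d\mu^1=e^{(\alpha+o(1))\lambda}.$$
Therefore

$$\Lambda(\tau)=\log\big(1+e^{(\alpha-1+o(1))\lambda}\big)+o(1).\tag{15}$$

This tends to $0$ for $\alpha<1$ and to $\infty$ for $\alpha>1$. By (4), the same is true of $H$. Hence the saddle point exists and its multiplier satisfies $\tau\sim2\lambda/d^2$.

Equation (5) gives $V\ge2c/\tau$. It also gives $V\le(c+o(1))d^2/(\alpha\lambda)$ for every $\alpha<1$. Thus $V\sim cd^2/\lambda$.

By (T1), the tilted variable has some type $(\tilde p,d)$. By (10) and the inequality $L_1u^2\le e^{L_1u^2}-1$, its two components have second moments $o(1/L_1)$ and $d^2+o(1)$. The other coordinates contribute $O(\sigma^2)$ to $V$, by (S2). Consequently
$$V=\tilde p\,(d^2+o(1))+o(1/L_1).$$
Since $\lambda=O(L_1)$, this yields $\tilde p\sim c/\lambda$. ∎

### D. The value of the game

**Theorem 1.** *Fix $c>0$, $n\ge3$ and a model (8) satisfying (7) and (9). For all sufficiently small $\sigma$, the game has a unique saddle point at every time, and $V_t,V_t^a$ do not depend on the data. For $t\ge1$, let $k\in\{0,\ldots,n-3\}$ be the remainder of $t-1$ modulo $n-2$. The following hold as $\sigma\to0$, uniformly in $t$.*

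1. *If $k\ge1$, then*
$$\frac{c-o(1)}{L_k}\le V_t\le\frac{c(1+G^{-2})^2+o(1)}{L_k}.$$
2. *If $k=0$, then $V_t\asymp\sigma^2$.*
3. *If $k=0$, $t>1$, and $\eta(u)+\eta(-u)\ne0$ for $u\in[1,2]$, then $V_t^a\asymp1/L_{n-2}$.*

**Proof.** At time $0$, $\Lambda$ is finite on $(0,\sigma^{-2})$ and $H\ge\gamma(\sigma^2\tau)$, so a unique saddle point exists. The hidden posteriors are $\mathcal N(0,s\sigma^2)$ with $1\le s\le\rho$. Since $2\sqrt\rho+2\le A_i$, the prior at time $1$ is regular.

Now take any sequence $\sigma\to0$ and any regular priors with $s$ convergent, and run the game from them. Call the starting time $t_0$.

Proposition 2 gives $V_{t_0}=O(\sigma^2)$. Also $V_{t_0}\ge\sigma^2$, because $x^{(n)}$ is independent of $y$ under the center of the ball. By (T2), coordinate $n-2$ of the next prior has type $(p_1,d_1)$, with $\log(1/p_1)\sim L_1$ and $d_1\in[1,1+G^{-2}]$. By (P1) and (P2), the other hidden coordinates satisfy (R1) and (R2).

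Suppose that at time $t_0+k$, with $1\le k\le n-3$, coordinate $n-1-k$ has type $(p_k,d_k)$, where
$$\log(1/p_k)\sim L_k,\qquad d_k\in[1,1+G^{-2}],$$
and that the other hidden coordinates satisfy (R1) and (R2). Proposition 3 gives $V_{t_0+k}\sim cd_k^2/L_k$ and $\sigma^2\tau\to0$. By (T2) and (P1)–(P3), the same description holds at the next time, with $p_{k+1}\sim c/L_k$ and $d_{k+1}=\phi(d_k)\in[1,d_k]$.

At time $t_0+n-2$ the mode reaches the first coordinate. Definition 1 places no condition on that coordinate, so the prior is regular again. At this time $x^{(1)}$ has type $(p,d)$, with $\lambda=\log(1/p)\sim L_{n-2}$ and $d\in[1,2]$. Using $g=0$ and $\tau=\lambda/d^2$ in (6), the computation (15) gives $V^a=O(1/\lambda)$.

For the lower bound on $V^a$, the assumption on $\eta$ implies that
$$(\alpha_0,\alpha_1,\alpha_2)\mapsto\max_{u\in\{0,d,-d\}}|\alpha_0u-\alpha_1\eta(u)-\alpha_2|$$
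is a norm on $\mathbb R^3$. Hence there is $\Delta>0$ such that every affine estimate $\alpha_1y+\alpha_2$ of $x^{(1)}$ satisfies
$$|u-\alpha_1\eta(u)-\alpha_2|\ge\Delta(1+|\alpha_1|)$$
for some $u\in\{0,d,-d\}$. Its error is then at least $\Delta/2$ on the event
$$E=\{|x^{(1)}-u|\le\Delta/6,\ |y-\eta(x^{(1)})|\le\Delta/6\}.$$
By (10) and symmetry, $\bar p(E)\ge p/3$ for small $\sigma$. Put $q=c/\log(3/p)$. By convexity of the divergence, the mixture $(1-q)\bar p+q\,\bar p(\cdot|E)$ belongs to the ball. Thus $V^a\ge q\Delta^2/4=\Omega(1/L_{n-2})$.

It remains to obtain uniformity. Every sequence of regular priors has a subsequence along which $s$ converges. By contradiction, the existence of the saddle points, the return to regularity and the above estimates therefore hold for small $\sigma$, uniformly over all regular starting priors. Concatenating the cycles from time $1$ proves the theorem. ∎

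We can now compare the game with the filter. Sigma points deviate from their mean by $O(\sqrt{P_{ii}})$ in coordinate $i$. Hence (3) and (8) give
$$(P_{t+1})_{ii}\le C(P_t)_{i+1,i+1}+\sigma^2\quad(i<n),\qquad(P_{t+1})_{nn}=\sigma^2,$$
so that $\operatorname{tr}\tilde P_{t|t}=O(\sigma^2)$ uniformly in time.

In case 1, the filter understates the error of every estimator by a factor $\Omega(\sigma^{-2}/L_k)$. In case 3, its worst-case error exceeds the minimax error by a factor $\Omega(\sigma^{-2}/L_{n-2})$. For $n=3$, case 3 covers every $t\ge2$. With $c=0$, by contrast, $V_t$ and $V_t^a$ both have order $\sigma^2$ on the same model.

**Remark 1.** More accurate moments do not help. The exact prior has second moment at most $G^2V_{t-1}+n\sigma^2$. By (3), a Gaussian center with the exact moments therefore gives a value $O(V_{t-1})$, and this is $o(V_t)$ in case 1.

**Remark 2.** The result depends on nature being allowed to change the marginal of $x_t$. The games in [1] and [3] allow this, since they normalize only the joint density. If nature had to select a true conditional density of $y_t$ given the state, the state would keep its nominal law. The zero estimator would then have mean squared error $O(\sigma^2)$ in (8).

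## 4 Tightness of the bounds

### A. One logarithm per step

Return to the general model (1), with any measurable $h$. Let $\bar x_{t+1}=f(\bar x_t)$, and assume that

$$\|f(x)-f(\bar x_t)\|\le\min\{M,\ \kappa\|x-\bar x_t\|\}\qquad\text{for all }x,t,\tag{16}$$

with $M,\kappa>0$. Every bounded Lipschitz $f$ satisfies (16).

Let nature choose at each time any element of $\mathcal B_t$, measurably in the past data. Draw $y_t$ from its marginal, and propagate its posterior as in Section 2. Let $U_t$ be the expectation, over these data, of the risk $R_t(\bar x_t)$ of the constant estimator $\bar x_t$. Note that $V_t\le V_t^a\le R_t(\bar x_t)$.

**Theorem 2.** *Under (16), there are $C,\sigma_0>0$, depending only on $n,c,M,\kappa$, with the following property. If $\sigma<\sigma_0$ and $U_{t_0}\le\sigma$, then*
$$U_{t_0+k}\le C/L_k\qquad\text{for every }k\ge1\text{ with }L_k\ge C.$$
*The hypothesis $U_{t_0}\le\sigma$ holds for $t_0=0$. It also holds for $t_0=1$ if $h$ is linear and nature plays the saddle point at time $0$.*

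**Proof.** Let $m$ be the second moment of $x_t-\bar x_t$ under the posterior at time $t$. Its expectation over the data is at most $U_t$. Under the next prior, $x_{t+1}-\bar x_{t+1}=\zeta+\sigma w$, with $\|\zeta\|\le M$ and $\mathbb E\|\zeta\|^2\le\kappa^2m$.

Take $0<\lambda\le L_1$ and $\tau=\lambda/M^2$, so that $\sigma^2\tau\le1/2$ for small $\sigma$. Gaussian integration and convexity of the exponential give
$$\mathbb E\,e^{\tau\|\zeta+\sigma w\|^2/2}\le2^{n/2}\,\mathbb E\,e^{\lambda\|\zeta\|^2/M^2}\le2^{n/2}\big(1+e^\lambda\kappa^2m/M^2\big).$$
Apply (6), use $\log(1+u)\le u$, and average over the data. With $C=4M^2(c+n)+4\kappa^2$, we obtain
$$U_t\le e^{-\lambda}\quad\Longrightarrow\quad U_{t+1}\le C/(2\lambda).$$

Thus $U_{t_0+k-1}\le e^{-L_k/2}$ implies $U_{t_0+k}\le C/L_k=Ce^{-L_{k+1}}$. The latter is at most $e^{-L_{k+1}/2}$ when $L_{k+1}\ge C$, because $C\ge2\log C$. The bound follows by induction from $U_{t_0}\le\sigma=e^{-L_1/2}$.

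By (6), $U_0=O(\sigma^2)$. For linear $h$, the least favorable posterior at time $0$ is Gaussian, with some mean $\hat x$ and covariance at most $\rho\sigma^2I$ [2, Theorem 1]. Under the next prior,
$$\|x_1-\bar x_1\|^2\le2\kappa^2\|\hat x-\bar x_0\|^2+2\xi^2,\qquad\xi=\kappa\|x_0-\hat x\|+\sigma\|w_0\|,$$
and $\|\xi\|_*=O(\sigma)$. Using (6) with $\tau$ a small multiple of $\sigma^{-2}$ gives $U_1\le2\kappa^2U_0+O(\sigma^2)=O(\sigma^2)$. ∎

For bounded $\phi$ and $\eta(u)=u$, Theorem 1 gives $V_{1+k}\asymp1/L_k$ for $1\le k\le n-3$. Hence $1/L_{t-1}$ is exactly the worst order of the expected value at a fixed time $t\ge2$, among bounded Lipschitz dynamics with a linear sensor.

### B. Time to lose the state

Let $N^*=\min\{k:L_k\le1\}$, the iterated logarithm $\log^*(1/\sigma^2)$. Theorem 2 implies that, for each $\varepsilon>0$ and small $\sigma$, we have $U_t\le\varepsilon$ up to time $N^*-C_\varepsilon$, with $C_\varepsilon$ independent of $\sigma$. A single model attains this time scale for every tolerance.

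**Theorem 3.** *Let $n=1$, $f(x)=\operatorname{sign}(x)$, $h\equiv0$ and $\bar x_0=1$, so that (16) holds with $M=\kappa=2$. For every $c>0$ there are $\delta,C>0$ such that, for all sufficiently small $\sigma$, the saddle points exist and*
$$V_t\ge\delta\qquad\text{for all }t\ge N^*+C.$$

**Proof.** Up to reflection, every prior is $(1-p)\mathcal N(1,\sigma^2)+p\,\mathcal N(-1,\sigma^2)$ with $p\le1/2$. Its $\Lambda$ is finite on $(0,\sigma^{-2})$ and diverges at the right endpoint. By (4) and Proposition 1, a unique saddle point exists.

Put $r=1/(1-\sigma^2\tau)$. The tilted law is a mixture with weights $1-q$ and $q$, means $g+r(\pm1-g)$ and variances $r\sigma^2$. Its mean must equal $g$, so $g=1-2q$. Computing the weights, for $p>0$, and the divergence gives

$$\log\frac q{1-q}-\log\frac p{1-p}=\frac{2(r-1)(1-2q)}{\sigma^2},\tag{17}$$

$$c=\mathrm{kl}(q,p)+\gamma(1-1/r)+\frac{2(r-1)^2q(1-q)}{\sigma^2},\tag{18}$$

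where $\mathrm{kl}$ is the binary divergence. Hence $p\le q\le1/2$ and $r\le\rho$.

One component has mean at least $1$ and the other at most $-1$, so each half-line has mass at least $q/2$. Write $\lambda=\log(1/p)$, and let $\lambda'$ be its next value. Then $\lambda'\le\log(2/q)$. At time $0$ the tilted law is $\mathcal N(1,\rho\sigma^2)$, so $\lambda\le\sigma^{-2}$ at time $1$.

One of the three terms in (18) is at least $c/3$. With $C_1=\max\{12,6/c\}$, one of the following cases therefore occurs.

- **(a)** Either $q>1/4$ or $\mathrm{kl}(q,p)\ge c/3$. Since $\mathrm{kl}(q,p)\le q\lambda$ and $\lambda\ge\log2$, we get $\lambda'\le\log(C_1\lambda)$.
- **(b)** We have $q\le1/4$ and the second term is at least $c/3$. Then $r-1\ge a$ for some $a=a(c)>0$, and (17) gives $\lambda'\le\lambda-a/\sigma^2+1$.
- **(c)** We have $q\le1/4$ and the third term is at least $c/3$. Then $q\ge c\sigma^2/(6\rho^2)$, so $\lambda'\le2L_1$ for small $\sigma$.

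Starting from $\lambda\le\sigma^{-2}$, case (b) occurs at most $2/a$ times in a row. So $\lambda\le2L_1$ after a bounded number of steps.

When $\lambda\le2L_1$ and $q\le1/4$, equation (17) gives $r-1\le\sigma^2\lambda$. The last two terms of (18) are then $o(1)$. From this point on, only case (a) occurs.

Put $a_1=\log(2C_1)>1$. In case (a), for $k<N^*$, the bound $\lambda\le2\max\{L_k,a_1\}$ implies $\lambda'\le2\max\{L_{k+1},a_1\}$. After at most $N^*$ further steps we have $\lambda\le2a_1$, and this bound persists. Finally, $V_t$ is at least the variance of the prior, so $V_t\ge2p\ge2e^{-2a_1}$. ∎

On this relay, for small $\sigma$, the robust sigma point filter reports the variance $\rho\sigma^2$ forever. With $c=0$, a union bound gives $V_t\le\sigma^2+4te^{-1/(2\sigma^2)}$. Any positive tolerance thus shortens the time to lose the state from at least $e^{\Omega(1/\sigma^2)}$ to $N^*+O(1)$.

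## 5 Adversarial data generation

Let $Z_N=(x_0,\ldots,x_{N+1},y_0,\ldots,y_N)$ have nominal density $p(Z_N)$. The simulator in [1, Section 4] targets the density proportional to

$$p(Z_N)\prod_{t=0}^NM_t^{-1}e^{\tau_t\|x_t-\hat x_{t|t}\|^2/2}.\tag{19}$$

Here $\tau_t$ and $\hat x_{t|t}$ come from the filter, and $M_t$ normalizes the $t$-th factor under the filter's Gaussian prior. In the initial sample and in every proposal of [1, Algorithm 2], the state trajectory has the nominal law. This property alone limits the convergence rate.

**Proposition 4.** *Consider (8), under (7) and (9), with $\eta(u)=u$. Let $\phi$ be bounded and equal to $bu$ on some interval $[-r_0,r_0]$. Fix $N\ge1$. There is $a>0$ such that, for small $\sigma$, (19) is integrable and the following holds. If a sampler returns one of $K$ candidates, each with a nominally distributed state trajectory, then its total variation distance from the target is at least*
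$$1-(K+1)e^{-a/\sigma^2}.$$

**Proof.** By induction, for small $\sigma$, the hidden estimates vanish, the covariances are diagonal and $O(\sigma^2)$, and all sigma points lie where $f$ is linear. The filter thus coincides with the exact robust filter of the linear model with $\phi(u)=bu$. In particular, $\theta_t=\sigma^2\tau_t$ and $M_t$ depend neither on $\sigma$ nor on the data.

Since $f$ is bounded, $x_t-\hat x_{t|t}$ is a bounded term plus a centered Gaussian $\xi_t$, and the $\xi_t$ are independent. The covariance of $\xi_t$ is at most $P_{t|t}<\tau_t^{-1}I$, because $P_t\ge\sigma^2I$. Hence (19) is integrable.

Let $E$ be the event that all hidden coordinates of $x_0,\ldots,x_N$ lie in $[-r_0,r_0]$. On $E$, (19) equals its counterpart for the linear model. That counterpart has total mass $1$, since each $M_t$ is then the exact normalizing constant. So $E$ has mass at most $1$ under (19).

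To bound the total mass from below, keep only the tilts of $x_0^{(n)}$ and $x_1^{(n-1)}$. This gives a constant times the quantity (11), with $s=1/(1-\theta_0)$ and $\theta=\theta_1$. By (S2) and (9), the linear model at time $1$ has divergence less than $c$ at $\theta^*=1/(1+sG^2)$. Therefore $\theta_1>\theta^*$, and (11) is at least $e^{\Omega(1/\sigma^2)}$.

Thus the target gives $E$ probability at most $e^{-a/\sigma^2}$ for some $a>0$. Under the nominal law every state coordinate has norm $O(\sigma)$. After decreasing $a$, the nominal probability of $E^c$ is therefore also at most $e^{-a/\sigma^2}$. A union bound over the candidates completes the proof. ∎

## 6 Conclusion

We have constructed stable and observable models on which the game behind the robust sigma point filter is not approximately Gaussian, however small the noise. Its least favorable density creates a mode of mass of order $\sigma^2$, and each step in which this mode stays hidden costs one logarithm. Under (16), no faster loss is possible. With an asymmetric sensor, all Kalman-type updates are suboptimal by an unbounded factor, and on a related model the simulator needs exponentially many proposals.

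The results are asymptotic, and the gain in Theorem 1 depends on the tolerance and the dimension. They do not contradict the solution of the modified game in [1]. They show that a guarantee for the original game must restrict the nonlinearity away from the nominal trajectory, or restrict the tolerance, or use a different ambiguity set.
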